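# Consistency Ranking Using Limited Pairs: Tight Bounds with Ties and Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency ranking loss of Li, Hu and Chen (2023) has a guarantee that involves all pairs of samples, while training uses only a few. We determine, up to absolute constants, how many weighted pairs reproduce this loss to relative error $\varepsilon\le 1/10$, for every consistency vector. Scores range over the reals, and the pairs may depend on the consistency but not on the scores. We treat both fixed pairings and randomly resampled pairings, the latter in root mean square. Ties turn out to be expensive: when consistency is computed from $T$ epochs, a fixed pairing must keep an $\Omega(\min\{1,1/(\varepsilon T)\})$ fraction of all pairs in the loss. For $m$ samples without ties, the optimal numbers of pairs per sample have order $\varepsilon^{-2}\log(2+\varepsilon^2m)$ when fixed and $\varepsilon^{-1}\log m+\varepsilon^{-4/3}$ when resampled, both capped at $m$. Earlier constructions give $\varepsilon^{-3}\,\mathrm{polylog}(m)$. We also show that a fixed pairing does need this cubic dependence if the hinge is squared.

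## 1 Introduction

A useful confidence score ranks correct predictions above wrong ones. This is commonly measured by the area under the risk-coverage curve, or AURC (Geifman et al., 2019). Moon et al. (2020) learn such a score from how often a sample is classified correctly during training. Li et al. (2023) remove the need for labels by using *training consistency*, the fraction of successive epochs whose predictions agree. They fit the score to consistency with a pairwise hinge loss, and their Theorem 1 bounds the resulting AURC difference by a multiple of that loss.

However, the theorem concerns the sum over all pairs. Their algorithm compares each sample only with its neighbours in a mini-batch, a reduction that they support by experiments. It is not clear how far the number of pairs can be reduced while still preserving the loss. Two features of the method matter here. Consistency takes at most $T$ values after $T$ epochs, so it has many ties. Moreover, the pairs change from step to step.

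In this paper, we prove matching lower and upper bounds that account for both features. They hold for every consistency vector and every relative error $\varepsilon\le1/10$, for real-valued scores and pairs chosen independently of the scores. The table shows two special cases. Each entry is the optimal number of pairs per sample, up to constants and capped at the sample size $m$.

| Consistency values | Fixed pairing | Resampled pairing (root mean square) |
|---|---|---|
| $T\ge2$ equally frequent values | $\frac{m}{\varepsilon T}+\frac{\log(2+\varepsilon^2m)}{\varepsilon^2}$ | $\frac mT+\frac{\sqrt{m/T}+\log m}{\varepsilon}+\varepsilon^{-4/3}$ |
| All distinct | $\frac{\log(2+\varepsilon^2m)}{\varepsilon^2}$ | $\frac{\log m}{\varepsilon}+\varepsilon^{-4/3}$ |

With $T$ equally frequent values, we further show that the AURC guarantee itself fails for fixed pairings with $o(m^2/T)$ pairs.

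**Related work.** Without ties, finding a fixed pairing amounts to sparsifying the directed cuts of a transitive tournament. Two earlier results are closest.

- Ailon et al. (2014) sample pairs at a rate inversely proportional to their rank distance. Their theorem implies a fixed pairing with $O(m\varepsilon^{-3}\log^4m)$ pairs.
- Yoshida (2026, Corollary 4.3) uses $\widetilde O(\min\{m^2,m\varepsilon^{-3}\})$ pairs to preserve the squared hinge loss, and hence all cuts.

Both results preserve more than the hinge loss. We show that the exponent is 2 for the hinge, and that Yoshida's exponent 3 is optimal for its square.

With only two consistency values, the loss is the cut function of a complete bipartite digraph, which is a standard example that cannot be sparsified. Bounds based on cut balance (Cen et al., 2021) do not apply, because our graphs are acyclic. Pair sampling for general losses is studied by Clémençon et al. (2016) and Davy et al. (2026).

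We borrow several ideas. Sampling by distance and charging errors to displaced samples follow Ailon et al. Our two models are versions of the "for all" and "for each" models of Andoni et al. (2016), who also reduce variance by keeping degrees exact. The split into light and heavy pairs in Append. A.6 follows Friedman et al. (1989).

## 2 Faithful Pairing - a Sparse Surrogate of the Ranking Loss

We first define the loss and its sparse versions. Next, we explain why ties matter.

**Definition: consistency ranking loss.** Index the samples so that $c_1\ge\dots\ge c_m$, and assume that $c$ is not constant. Let $P=\{(s,i):c_s>c_i\}$. A *pairing* is a vector $w\in[0,\infty)^P$, and its *size* is its number of nonzero entries. For scores $\kappa\in\mathbb R^m$, put $r=\kappa-c$ and

$$\mathcal L_w=\sum_{(s,i)\in P}w_{si}\big((c_s-c_i)-(\kappa_s-\kappa_i)\big)_+=\sum_{(s,i)\in P}w_{si}\,(r_i-r_s)_+ .\tag{1}$$

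The loss $\mathcal L$ of Li et al. is the case $w\equiv1$.

A *class* is a maximal set of samples with equal consistency. We write $a_v$ for the size of the class of $v$, and

$$b_{si}=1+\#\{u:c_s>c_u>c_i\}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition: faithful pairing.** A fixed pairing is *$\varepsilon$-faithful* if $|\mathcal L_w-\mathcal L|\le\varepsilon\mathcal L$ for all $\kappa$. A random pairing is $\varepsilon$-faithful if

$$\big(\mathbb E|\mathcal L_w-\mathcal L|^2\big)^{1/2}\le\varepsilon\mathcal L\qquad\text{for each }\kappa .$$

The second definition models drawing fresh pairs at each step. It does not require unbiasedness. Let $N^{\rm fix}_\varepsilon(c)$ be the least size in the first model, and $N^{\rm res}_\varepsilon(c)$ the infimum of the expected size in the second.

**Qualitative analysis shows that ties are expensive.** Take $s$ and $i$ from adjacent classes, with $s$ earlier. Set $r=1$ on the class of $s$ and all earlier classes, and $r=0$ elsewhere. Now exchange $r_s$ and $r_i$. Then $(s,i)$ is the only pair with positive loss, so a faithful pairing must select it with probability at least $1-\varepsilon^2$. In particular, a scheme that selects all pairs with equal probability needs almost all of them.

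**Scope.** Eq. (1) is positively homogeneous in $r$ and invariant under shifts. Hence nothing changes if the scores are confined to an interval longer than the range of $c$. Our lower bounds do not cover other intervals. They concern relative error, which is more demanding than additive error. They also count pairs rather than running time: once all scores are known, $\mathcal L$ can be evaluated by sorting.

## 3 Counting the Pairs: Matching Lower and Upper Bounds

### 3.1 Optimal Pairing Size

**Theorem 1 (resampled pairings).** *For every nonconstant $c$ and $0<\varepsilon\le1/10$,*

$$N^{\rm res}_\varepsilon(c)\asymp\sum_{(s,i)\in P}p\big(\max\{a_s,a_i\},b_{si}\big),\qquad p(a,b)=\min\Big\{1,\ \frac1{\varepsilon b}+\frac{\min\{a,b\}+\sqrt b}{\varepsilon^2b^2}\Big\}.$$

*An explicit unbiased sampling scheme attains the upper bound.*

*Proof outline.* Moving one sample past $b$ others costs about $b$. For a comparable cost, one can impose any binary pattern on $\sqrt b$ consecutive samples at its destination, or on $\min\{a,b\}$ samples of one class. These three tests produce the three terms. The matching construction joins short runs of samples by random perfect matchings. Detailed proofs are in Append. A.2 and A.5.

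**Theorem 2 (fixed pairings).** *For every nonconstant $c$ and $0<\varepsilon\le1/10$,*

$$N^{\rm fix}_\varepsilon(c)\asymp\sum_{v=1}^m\min\Big\{m-a_v,\ \frac{a_v}{\varepsilon}+\frac{\log(2+\varepsilon^2m)}{\varepsilon^2}\Big\}.$$

*Proof outline.* Against a fixed pairing, a test can perturb exactly those samples that are paired with a given one. For the upper bound, we control all distance scales in a single union bound, which avoids extra logarithms. Detailed proofs are in Append. A.3 and A.6.

**Corollary 3.** *Let $c$ be nonconstant and $0<\varepsilon\le1/10$. If $c$ takes at most $T$ values, then*

$$N^{\rm fix}_\varepsilon(c)\gtrsim|P|\min\{1,1/(\varepsilon T)\}.$$

*If $c$ takes $T$ equally frequent values, the bounds in the table of Sec. 1 hold.*

*Proof.* A class of size $a>m/2$ contributes $a(m-a)\ge|P|/2$ to the sum in Thm. 2. If there is no such class, at least $m/2$ samples satisfy $m/(2T)\le a_v\le m/2$. This proves the first claim.

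Now let all classes have size $a=m/T$. The fixed bound is immediate from Thm. 2. For $0\le j\le T-2$, there are $(T-1-j)a^2$ pairs with $b=1+ja$. Since $p$ is nonincreasing in $b$ and $p(a,1)=1$, the sum in Thm. 1 has order

$$m\Big(a+\int_0^m\min\Big\{1,\frac1{\varepsilon b}+\frac a{\varepsilon^2b^2}+\frac1{\varepsilon^2b^{3/2}}\Big\}\,db\Big).$$

The three terms contribute orders $\varepsilon^{-1}\log(2+\varepsilon m)$, $\sqrt a/\varepsilon$ and $\varepsilon^{-4/3}$ to the integral, each capped at $m$. We may replace the logarithm by $\log m$, because $\varepsilon^{-1}\log(1/\varepsilon)\lesssim\varepsilon^{-4/3}$. ∎

The next result explains why Thm. 2 cannot be obtained by sparsifying the squared loss.

**Theorem 4 (squared hinge).** *Let the $c_v$ be distinct and $0<\varepsilon\le1/10$. Replace $(\cdot)_+$ by $(\cdot)_+^2$ in Eq. (1). Then every fixed $\varepsilon$-faithful pairing has size*

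$$\gtrsim m\min\{m,\ \varepsilon^{-3}\log(2+\varepsilon^3m)\}.$$

The proof is in Append. A.3.

### 3.2 Theoretical Guarantee with Limited Pairs

**Definition of AURC.** Rank the samples by decreasing score, and let $e_k$ be the number of misclassified samples among the first $k$. Then $\mathrm{AURC}=\frac1m\sum_{k=1}^m e_k/k$.

Any bound $|\mathrm{AURC}(\kappa)-\mathrm{AURC}(c)|\le B\mathcal L$ transfers to a fixed $\varepsilon$-faithful pairing, with $B/(1-\varepsilon)$ in place of $B$. With too few pairs, no finite factor works.

**Proposition 5.** *Let $c\in[0,1]^m$ take $T\ge2$ equally frequent values. Let $w$ have size at most $N$, where $m/12\le N\le m^2/(12T)$. There are labels and scores $\kappa\in\mathbb R^m$ such that $\mathcal L_w=0$ and, however the ties of $c$ are broken,*

$$\mathrm{AURC}(\kappa)-\mathrm{AURC}(c)\ge\frac{m}{288\,TN}.$$

*Proof.* Let the predictions be correct on the odd-numbered classes and wrong on the even-numbered ones. Then tie-breaking does not affect $\mathrm{AURC}(c)$. Put $a=m/T$ and $d=6N/m\in[1/2,a/2]$.

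Couple the classes as $(1,2),(3,4),\dots$. There are at least $T/3$ couples, so at least $T/6$ of them contain at most $6N/T=da$ selected pairs. In such a couple $(K,K')$, let $S\subset K$ consist of the $\lfloor a/(2d)\rfloor\ge a/(4d)$ samples with the fewest selected pairs into $K'$. Together they have at most $a/2$ such pairs. So some $U\subset K'$ with $|U|\ge a/2$ has no selected pair with $S$.

Reorder each such couple as $K\setminus S,\ U,\ S,\ K'\setminus U$. Every selected pair keeps its order. Scores that decrease in unit steps along the new order therefore have $\mathcal L_w=0$.

Each reordering consists of $|S||U|\ge a^2/(8d)$ adjacent swaps that move an error above a correct prediction. Each swap raises the AURC by at least $1/m^2$. The total is at least $Ta^2/(48dm^2)=m/(288TN)$. ∎

## 4 Conclusion

We have determined the order of the number of pairs that preserve the consistency ranking loss in relative error, for every pattern of ties and every $\varepsilon\le1/10$. For a fixed pairing, the number of epochs limits the possible saving to a factor $O(1+\varepsilon T)$. Resampling improves the dependence on $\varepsilon$, but still needs almost every pair from adjacent classes. Our fixed pairings come from an existence proof, and we have not optimized the constants. Pairings that adapt to the scores remain outside our analysis.

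## A Appendix

Append. A.1 fixes notation and states the facts that we cite.

Append. A.2 and A.3 prove the lower bounds.

Append. A.4 decomposes the error of a pairing.

Append. A.5 and A.6 prove the upper bounds.

### A.1 Preliminaries

We view all losses as functions of $r$. Put $M_{si}=w_{si}-1$ and $\mathcal E=\mathcal L_w-\mathcal L$. Let $M(v,U)$ be the sum of $M$ over the pairs joining $v$ to $U$. Two samples are *partners* if their pair has nonzero weight. We write $\|\cdot\|$ for the root mean square over $w$.

Let $x^\theta=\mathbf 1\{r>\theta\}$. Then $(r_i-r_s)_+=\int(1-x^\theta_s)x^\theta_i\,d\theta$. By Minkowski's inequality, it suffices to check faithfulness on binary vectors $x$. We call a pair *violated* if $x_s=0$ and $x_i=1$.

Reversing the order and negating $r$ preserves the form of Eq. (1). So every statement about later samples has a counterpart for earlier ones.

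We use two facts about a uniformly random permutation $\pi$ of $[q]$. First, for $q\ge2$ and any real matrix $\sigma$, the variance formula of Hoeffding (1951) gives

$$\operatorname{Var}\sum_u\sigma_{u,\pi(u)}\le\frac1{q-1}\sum_{u,v}\sigma_{uv}^2.\tag{2}$$

Second, let $\xi=|\pi(S)\cap U|$ and $\mu=|S||U|/q$. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives

$$\mathbb E e^{y\xi}\le\exp\big(\mu(e^y-1)\big)\qquad\text{for all real }y.\tag{3}$$

### A.2 Lower bound for resampled pairings

Let $w$ be $\varepsilon$-faithful. Fix a sample $s$, and number the samples in later classes $1,\dots,n$ in order, where $n\ge1$. Let $d_s$ be the expected number of partners of $s$ among them. For $U\subset[n]$, let $\lambda(U)$ count the pairs of $P$ with earlier endpoint in $[n]\setminus U$ and later endpoint in $U$.

**Lemma A.1.** *For $j\ge0$ and $V\subset\{j+1,\dots,n\}$,*

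$$\|M(s,V)\|\le\varepsilon\big(2j+|V|+2\lambda([j]\cup V)\big).$$

*Proof.* For $U\subset[n]$, let $x$ equal 1 exactly on $U$, on the class of $s$, and on all earlier classes. Obtain $x'$ by setting $x_s=0$. Then

$$\mathcal L(x)=\lambda(U),\qquad\mathcal L(x')=\lambda(U)+|U|,\qquad\mathcal E(x')-\mathcal E(x)=M(s,U).$$

Thus $\|M(s,U)\|\le\varepsilon(|U|+2\lambda(U))$. Apply this to $U=[j]\cup V$ and to $U=[j]$, noting that $\lambda([j])=0$. ∎

Suppose that $\|M(s,V)\|\le\beta$ for all subsets $V$ of a set $J$. Then every signed sum of the $M_{su}$ over $J$ has norm at most $2\beta$. Averaging over independent signs gives

$$\mathbb E\sum_{u\in J}M_{su}^2\le4\beta^2.\tag{4}$$

**Step 1: intervals.** Set $j_0=0$ and $j_{k+1}=j_k+1+\lfloor7\varepsilon j_k\rfloor$. For an interval $J=(j_k,j_{k+1}]$ contained in $[n]$, Lemma A.1 gives

$$\|M(s,J)\|\le\varepsilon(2j_k+|J|)\le|J|/2.$$

If $s$ has no partner in $J$, then $M(s,J)=-|J|$. This therefore has probability at most $1/4$.

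The sum of $\min\{1,1/(\varepsilon j)\}$ over each interval is at most 8. The first interval lies in $[n]$, and at most one interval is cut by $n$. Hence

$$d_s\gtrsim\sum_{j\le n}\min\{1,1/(\varepsilon j)\}.\tag{5}$$

**Step 2: short windows.** Let $g=\lfloor\min\{\sqrt n,(72\varepsilon^2)^{-1/3}\}\rfloor$, and first suppose $g\ge1$. Split $[g^2]$ into $g$ intervals $J=(j,j+g]$. For $V\subset J$ we have $\lambda([j]\cup V)\le g^2/4$, so (4) holds with $\beta=3\varepsilon g^2$.

Each non-partner contributes 1 to the sum in (4). The expected number of non-partners in $J$ is thus at most $36\varepsilon^2g^4\le g/2$. So $d_s\ge g^2/2$, and

$$d_s\gtrsim\min\{n,\varepsilon^{-4/3}\}\gtrsim\sum_{j\le n}\min\{1,\varepsilon^{-2}j^{-3/2}\}.\tag{6}$$

If $g=0$, then $\varepsilon$ is bounded below, and (6) follows from (5).

**Step 3: classes.** Let $K$ be a later class of size $a$, and let $b=b_{si}$ for $i\in K$. Suppose that $a\ge14\varepsilon b$. Put $g_0=\min\{a,2b\}\ge14\varepsilon b$, and split $K$ into sets $J$ of sizes $g\in[g_0,2g_0)$.

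For $V\subset J$ we have $\lambda([b-1]\cup V)=0$. Thus $\|M(s,V)\|\le\beta$, where

$$\beta=\varepsilon(2b+g)\le\min\{g/4,\ 6\varepsilon b\}.$$

By Markov's inequality and (4), with probability at least $1/2$ we have both $|M(s,J)|\le g/2$ and $\sum_JM_{su}^2\le16\beta^2$. On this event, let $D$ be the set of partners in $J$, and put $d=|D|$. Then

$$g/2-d\le M(s,J)+(g-d)=M(s,D)\le4\beta\sqrt d .$$

So $d\ge\min\{g/4,\ g^2/(256\beta^2)\}$. Summing over $J$, the expected number of partners in $K$ is

$$\gtrsim a\min\Big\{1,\frac{\min\{a,b\}}{\varepsilon^2b^2}\Big\}.\tag{7}$$

**Step 4: summation.** Consider the sample numbered $j$, with parameters $a$ and $b$ as in Step 3. Note that $j<b+a$.

If $a\ge2b$, then $p(a,b)\le3\min\{1,1/(\varepsilon^2b)\}$, and (7) accounts for it.

If $a<2b$, then $j<3b$. Eqs. (5) and (6) account for the terms $1/(\varepsilon b)$ and $\varepsilon^{-2}b^{-3/2}$ of $p$. Eq. (7) accounts for the remaining term when $a\ge14\varepsilon b$. Otherwise that term is at most $14/(\varepsilon b)$, and (5) applies again.

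Hence $d_s\gtrsim\sum_ip(a_i,b_{si})$. Summing over $s$ bounds the expected size from below by a constant times $\sum_Pp(a_i,b_{si})$. By symmetry the same holds with $a_s$ in place of $a_i$. Averaging the two bounds proves the lower bound of Thm. 1. ∎

### A.3 Lower bounds for fixed pairings

**Ties.** Let $K$ be a class of size $a$, and let $s\notin K$ be separated from $K$ by $b-1\le a/(8\varepsilon)$ samples of intermediate consistency. Let $V$ be the set of non-partners of $s$ in $K$. Lemma A.1 gives

$$|V|=|M(s,V)|\le\varepsilon\big(2(b-1)+a\big)\le a/2.$$

There are $\gtrsim\min\{m-a,a/\varepsilon\}$ such samples $s$. Summing over $K$ counts each pair at most twice, so

$$N^{\rm fix}_\varepsilon(c)\gtrsim\sum_v\min\{m-a_v,\ a_v/\varepsilon\}.\tag{8}$$

**Distance scales.** We treat the hinge and its square together.

**Lemma A.2.** *Let $\gamma\in\{1,2\}$, and let $w$ be a fixed $\varepsilon$-faithful pairing for the loss with terms $(r_i-r_s)_+^\gamma$. A sample $s$ with $n\ge1$ samples in later classes has*

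$$\gtrsim\min\{n,\ \varepsilon^{-\gamma-1}\log(2+\varepsilon^{\gamma+1}n)\}$$

*partners among them.*

*Proof.* The two losses agree on binary vectors, so Lemma A.1 and (5) apply. Eq. (5) settles the cases $n=1$ and $\varepsilon>1/512$. Assume that neither holds.

Number the later samples as in Append. A.2. Take a power of two $H$ with $2\le H\le n$, and let $J=(H/2,H]$. Let $D$ be the set of partners of $s$ in $J$, and put $d=|D|$. By Lemma A.1, their total weight is at least $H/4$.

Start from $r_j=-j$ on the later samples and $r=0$ elsewhere. This vector has zero loss. Put $\Delta=256\varepsilon H\le H/2$, and consider two changes:

- (a) Lower $r_s$ to $-2H$.
- (b) Raise $r_j$ by $\Delta$ for every $j\in D$.

The pairs containing $s$ contribute at most $(2H)^{\gamma+1}\le8H^{\gamma+1}$ to the full loss when (a) is made, and zero otherwise. The other pairs contribute at most $d\Delta^{\gamma+1}$ when (b) is made, and zero otherwise. Indeed, a raised sample overtakes fewer than $\Delta$ of the other samples, each by at most $\Delta$.

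In the mixed difference $\mathcal E(\text{both})-\mathcal E(\text{a})-\mathcal E(\text{b})+\mathcal E(\text{neither})$, only the pairs $(s,j)$ with $j\in D$ survive. The coefficient of $M_{sj}$ is

$$(2H-j+\Delta)^\gamma-(2H-j)^\gamma\in[H^{\gamma-1}\Delta,\ 4H^{\gamma-1}\Delta].$$

Faithfulness therefore gives

$$H^{\gamma-1}\Delta\,(H/4-4d)\le2\varepsilon\big(8H^{\gamma+1}+d\Delta^{\gamma+1}\big).$$

If $d\le H/32$, the left side is at least $32\varepsilon H^{\gamma+1}$, and so $d\ge8(256\varepsilon)^{-\gamma-1}$. In every case $d\gtrsim\min\{H,\varepsilon^{-\gamma-1}\}$. The intervals $J$ are disjoint, and summing over $H$ proves the lemma. ∎

If no class has more than $m/2$ samples, every sample has at least $m/4$ samples in later classes or at least $m/4$ in earlier ones. Lemma A.2 with $\gamma=2$ then proves Thm. 4. With $\gamma=1$, together with (8), it proves the lower bound of Thm. 2.

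If some class has more than $m/2$ samples, (8) already gives $N^{\rm fix}_\varepsilon(c)\gtrsim|P|$. The sum in Thm. 2 is at most $2|P|$, so the lower bound holds in this case too. ∎

### A.4 Decomposition of the error

**Tiles.** For $\ell=1,2,4,\dots$, cut the positive integers into consecutive blocks of length $\ell$. The *scale* of a pair with $i-s\ge2$ is the largest $\ell$ at which the block indices of $s$ and $i$ differ by at least 2. They then differ by 2 or 3, so

$$\ell<i-s<4\ell .$$

All pairs between these two blocks have the same scale. We call the two blocks a *tile*. Each block lies in at most four tiles.

**Displaced samples.** Fix a binary vector $x$ with $t$ ones, and put $I=\mathcal L(x)$. We use the following notation.

- $Z$ is the set of samples at which $x$ differs from $\mathbf 1_{[t]}$.
- $\rho(v)=|v-t-\frac12|$.
- $\delta(v)$ is the distance from $t+\frac12$ to the real interval spanned by the class of $v$. Thus $\delta(v)\ge\rho(v)-a_v$.

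**Lemma A.3.** $\sum_{v\in Z}\delta(v)\le I$.

*Proof.* Move the ones to the front within each class, and call the result $\tilde x$. Then $I$ is the number of all $s<i$ with $\tilde x_s=0$ and $\tilde x_i=1$. Hence

$$I=\sum_{i:\,\tilde x_i=1}i-\sum_{i\le t}i=\sum_{v:\,\tilde x_v\ne\mathbf 1_{[t]}(v)}\rho(v).$$

The last equality holds because equally many samples are displaced on each side of $t+\frac12$. A class lying on one side has the same number of displaced samples in $x$ and $\tilde x$, and $\rho\ge\delta$ on it. A class meeting both sides has $\delta=0$. ∎

Every pair of scale $\ell$ satisfies $\rho(s)+\rho(i)>\ell$, so one endpoint has $\rho>\ell/2$. We will repeatedly use

$$\rho(v)>\ell/2\ \text{ and }\ a_v\le\ell/4\quad\Longrightarrow\quad\ell<4\delta(v).\tag{9}$$

**Lemma A.4.** *Let $P'\subset P$ consist of pairs that satisfy $\max\{a_s,a_i\}\le\ell/4$ at their scale $\ell$. Let $M'$ be the restriction of $M$ to $P'$. Suppose that $|M'(v,J)|\le\eta\ell$ whenever $v$ lies in one block of a tile of scale $\ell$ and $J$ is an interval in the other block. Then*

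$$\Big|\sum_{P'}M_{si}(1-x_s)x_i-Q\Big|\le32\eta I,\qquad Q=\sum_{(s,i)\in P',\ s,i\in Z}\sigma_{si}M_{si},$$

*where $\sigma_{si}=1$ if $s\le t<i$ and $\sigma_{si}=-1$ otherwise.*

*Proof.* Let $z=\mathbf 1_Z$. Then

$$(1-x_s)x_i=\begin{cases}z_s-z_sz_i,& i\le t,\\ z_i-z_sz_i,& s>t,\\ z_sz_i,& s\le t<i.\end{cases}$$

So the difference equals $\sum_{v\in Z}M'(v,J_v)$, where $J_v$ is the interval strictly between $v$ and $t+\frac12$. By (9), only scales $\ell<4\delta(v)$ contribute to the term of $v$. Each contributes at most $4\eta\ell$, for a total of at most $32\eta\delta(v)$. Now apply Lemma A.3. ∎

### A.5 Upper bound for resampled pairings

**Pairs with a large class.** Suppose that $i-s=1$, or that $\max\{a_s,a_i\}>\ell/4$ at the pair's scale. Select the pair independently with probability $\pi_{si}=\min\{1,1/(\varepsilon^2b_{si})\}$, and give it weight $1/\pi_{si}$. Here $b_{si}\le i-s<16\max\{a_s,a_i\}$, so $\pi_{si}$ is at most 16 times the pair's term in Thm. 1.

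If $(s,i)$ is violated, each sample of intermediate consistency forms a violated pair with $s$ or with $i$. Thus $b_{si}\le I$. The error from these pairs is centred, and its variance is at most $\sum_{\text{violated}}\varepsilon^2b_{si}\le\varepsilon^2I^2$.

**The remaining pairs.** Call this set $P'$. In a tile of scale $\ell$, consider the samples with $a_v\le\ell/4$. Every pair of them across the tile belongs to $P$. Let $q_v$ be the largest power of two not exceeding

$$\max\Big\{1,\ \min\Big\{\varepsilon\ell,\ \frac{\varepsilon^2\ell^2}{a_v+\sqrt\ell}\Big\}\Big\}.$$

Group the samples of each block by $q_v$. For each two groups in opposite blocks, let $q$ be the smaller of their values, and proceed as follows.

1. Cut each group, in order, into cells of size $q$. Fill its last cell with dummies.
2. Join every two opposite cells by an independent uniform perfect matching, whose edges have weight $q$.
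3. Discard the edges that meet dummies.

Each pair is selected with probability $1/q$ and has mean weight 1. For these pairs, $\ell/2\le b_{si}<4\ell$ and $\max\{a_s,a_i\}\le b_{si}$. So $1/q$ is at most a constant times the pair's term in Thm. 1. The expected size is therefore as claimed.

**Error.** A sample sends weight exactly $q$ into each opposite cell. An interval covers at most two cells of a group incompletely, counting a cell with dummies as incomplete. Each such cell gives error at most $q$, and no error if $q=1$. The group values above 1 are distinct powers of two that are at most $\varepsilon\ell$. So Lemma A.4 applies with $\eta=4\varepsilon$.

It remains to bound the centred variable $Q$. By (2) and independence, $\operatorname{Var}Q\le2\sum q$, where the sum runs over the pairs of $P'$ inside $Z$ with cell size $q\ge2$. Charge each pair to an endpoint $v$ with $\rho(v)>\ell/2$. By (9),

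$$\operatorname{Var}Q\le2\sum_{v\in Z}\ \sum_{\ell<4\delta(v)}\varepsilon^2\ell^2\sum_{u\in Z}\frac1{a_u+\sqrt\ell}.$$

We split the inner sum in two.

- At most $I/\sqrt\ell$ samples of $Z$ have $\delta(u)\ge\sqrt\ell$, by Lemma A.3. They contribute at most $I/\ell$.
- The other samples lie in classes whose spans meet the window of radius $\sqrt\ell$ about $t+\frac12$. At most two of these classes extend beyond the window, and each contributes at most 1. The rest contain at most $2\sqrt\ell+1$ samples and contribute at most 3.

Since $\ell<4\delta(v)\le4I$, the inner sum is at most $5+I/\ell\le21I/\ell$. Therefore

$$\operatorname{Var}Q\le42\,\varepsilon^2I\sum_{v\in Z}8\delta(v)\lesssim\varepsilon^2I^2.$$

Combining the three errors gives $\|\mathcal E(x)\|\le C\varepsilon I$ for an absolute constant $C\ge1$. Running the construction with $\varepsilon/C$ multiplies $p$ by at most $C^2$. This completes the proof of Thm. 1. ∎

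### A.6 Upper bound for fixed pairings

Let $h\ge4$ be a power of two. We construct a pairing with relative error $O(1/h)$.

**Templates.** A template of scale $\ell=hq$ is a bipartite multigraph with $\ell$ ordered slots on each side. Each side is cut into $h$ consecutive cells of size $q$. Every two opposite cells are joined by $h$ independent uniform perfect matchings, and each edge has weight $q/h$. Thus a slot has degree $h^2$, and it sends weight exactly $q$ into each opposite cell.

Let $\mathrm{ed}(S,U)$ count the edges between $S$ and $U$, and put $\phi_j(u)=\sqrt{1+|\mathrm{cell}(u)-j|}$. Call the template *sparse* if

$$\mathrm{ed}(S,U)\le8\Big(h|S|+\sum_{u\in U}\phi_j(u)\Big)\tag{10}$$

for all $j\in[h]$ and all sets $S,U$ of size at most $q$ on opposite sides, in either order.

**Lemma A.5.** *A template is sparse with probability at least $1/2$.*

*Proof.* Let $|S|=n\ge1$ and $|U|=k\ge1$. If $n<k/h^2$, then $\mathrm{ed}(S,U)<k$ and (10) holds. Assume $n\ge k/h^2$.

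The mean of $\mathrm{ed}(S,U)$ is $\mu=hnk/q$. Let $y$ be the right side of (10), and put $\theta=k/(eq)$. By (3) and Chernoff's bound, (10) fails with probability at most

$$(e\mu/y)^y\le\theta^y=\theta^{8hn}\prod_{u\in U}\theta^{8\phi_j(u)}.$$

The sum of the last product over all $U$ of size $k$ is at most

$$\frac1{k!}\Big(2q\sum_{i\ge1}\theta^{8\sqrt i}\Big)^k\le\Big(2e\sum_{i\ge1}e^{-8\sqrt i}\Big)^k\le2^{-k}.$$

The sum of $\theta^{8hn}$ over all $S$ of size $n$ is at most

$$\Big(\frac{ehq}{n}\,\theta^{8h}\Big)^n\le(eh^3e^{-8h})^n\le(8h)^{-n}.$$

Summing over $k$, $n$, $j$ and the two orders gives at most $2h/(8h-1)<1/2$. ∎

**Construction.** Let $q_0$ be the least power of two that is at least $\max\{h,\log m\}$. Give each tile of scale $\ell=hq$ with $q\ge q_0$ an independent template, conditioned to be sparse. In each block of the tile, place the samples with $a_v\le q$ in order into the first slots. Discard the edges that meet unused slots.

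Let $P'$ be the set of pairs of placed samples across these tiles. They receive the template weights. Every other pair of $P$ receives weight 1.

**Size.** Charge each selected pair to an endpoint $v$ with the larger class. The sample $v$ is charged at most:

- $8hq_0$ pairs that have $i-s=1$ or scale below $hq_0$;
- $8ha_v$ pairs with $a_v>\ell/h$;
- $4h^2$ template edges at each of $O(\log(2+m/h^2))$ scales.

It is also charged at most $m-a_v$ pairs in total. We have $hq_0\lesssim h^2\log(2+m/h^2)$, because $\log m\le\log(2+m/h^2)+2\log h$. So the size is as in Thm. 2 when $h\asymp1/\varepsilon$.

**Main estimate.** For $t\in\{0,\dots,m\}$, call a pair of $P'$ of scale $hq$ *remote* if both endpoints have $\rho\ge2q$. For a set $Y$ of samples, let $X_t(Y)$ be the sum of $M$ over the remote pairs inside $Y$. Put $R(Y)=\sum_{v\in Y}\rho(v)$.

**Lemma A.6.** *With positive probability, $|X_t(Y)|\lesssim R(Y)/h$ for all $t$ and all $Y\subset\{v:\rho(v)\ge2q_0\}$.*

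*Proof.* Fix $t$ and a nonempty $Y$, and write $k=|Y|$ and $R=R(Y)$. Each half-integer is a value of $\rho$ at most twice, so $R\ge k^2/4$. Also,

$$\sum_{\text{pairs of }P'\text{ inside }Y}\ell\ \le\sum_{\{s,i\}\subset Y}\big(\rho(s)+\rho(i)\big)\le kR.\tag{11}$$

Call a scale $hq$ *heavy* if $q\ge k$, and *light* otherwise.

*Heavy scales.* These pairs have $\ell\ge hk$, so by (11) there are at most $R/h$ of them. It remains to bound their total weight.

The blocks of a tile are separated by at least $\ell$ positions, so $\rho>\ell/2$ throughout one of them. Let $S$ be the placed samples of $Y$ with $\rho\ge2q$ in that block, and let $U$ be those in the other block. Both sets have size at most $k\le q$, and we may assume that both are nonempty.

Let $j$ be the cell of the placed sample nearest to $t+\frac12$ in the block of $U$. Each $u\in U$ is within distance $2\rho(u)$ of that sample. Hence $\phi_j(u)^2\le2+2\rho(u)/q\le3\rho(u)/q$. By (10), the weight between $S$ and $U$ is at most

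$$8q|S|+\frac8h\sum_{u\in U}\sqrt{3q\rho(u)}.$$

A sample $v$ lies in at most four tiles per scale. It occurs in a set $S$ only when $q<2\rho(v)/h$, and in a set $U$ only when $q\le\rho(v)/2$. Both geometric sums over $q$ are $O(\rho(v)/h)$. So the heavy scales always contribute $O(R/h)$.

*Light scales.* Let $X$ be their contribution, and first suppose that the templates are not conditioned. Between two cells, the remote pairs inside $Y$ form a rectangle $S\times U$. Each of the $h$ matchings contributes $(q/h)(\xi-\mu)$ to $X$, with $\xi$ and $\mu$ as in (3).

Apply (3) with $y=\pm q/k$, and use $e^y-1-y\le y^2$ for $|y|\le1$. The two cells add at most $h\mu q^2/k^2=\ell|S||U|/k^2$ to $\log\mathbb Ee^{\pm hX/k}$. By (11),

$$\mathbb Ee^{\pm hX/k}\le e^{R/k}.$$

Conditioning multiplies this bound by at most 2 for each tile that contains a pair inside $Y$. Such a tile has $16\le\ell<R$.

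At scale $\ell$, the window $\rho\le\sqrt{R\ell}$ meets at most $2\sqrt{R/\ell}+2$ blocks. At most $\sqrt{R/\ell}$ samples of $Y$ lie outside it. So $Y$ meets at most $5\sqrt{R/\ell}$ blocks, and at most $10\sqrt{R/\ell}$ tiles have both blocks among these. Over all scales this gives at most $9\sqrt R\le18R/k$ tiles.

Under the conditioned law we therefore have $\mathbb Ee^{\pm hX/k}\le e^{14R/k}$. Since $R/k\ge2q_0$,

$$\Pr\big(|X|>40R/h\big)\le2e^{-26R/k}\le2e^{-2q_0}e^{-25R/k}.$$

For $\alpha>0$ we have $\sum_ve^{-\alpha\rho(v)}\le1/\sinh(\alpha/2)\le2/\alpha$. Thus

$$\sum_{|Y|=k}e^{-25R(Y)/k}\le\frac{(2k/25)^k}{k!}\le4^{-k}.$$

The union bound over $t$, $k$ and $Y$ is at most $\frac23(m+1)e^{-2q_0}\le\frac12$. ∎

**Completing the proof.** Fix templates for which Lemma A.6 holds, and let $x$ be binary. All the error comes from $P'$. An interval covers at most two cells incompletely, so Lemma A.4 applies with $\eta=2/h$. We bound $Q$ in two parts.

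First consider the pairs inside $Z$ that are not remote. One endpoint has $\rho<2q$, so the other endpoint $v$ has $\rho(v)>\ell-2q\ge\ell/2$. By (9), $\ell<4\delta(v)$. The at most $4q$ positions with $\rho<2q$ meet at most five cells of a block. The sum of $|M|$ between $v$ and one cell is at most $2q$. These pairs therefore contribute at most

$$\sum_{v\in Z}\ \sum_{\ell<4\delta(v)}\frac{40\,\ell}{h}\lesssim\frac Ih .$$

Next, the remote pairs inside $Z$ all lie inside

$$Y=\{v\in Z:\rho(v)\ge2\max\{a_v,q_0\}\}.$$

On this set $\rho\le2\delta$, so $R(Y)\le2I$ by Lemma A.3. Let $Y_-=Y\cap[t]$ and $Y_+=Y\setminus[t]$. The remote part of $Q$ equals

$$X_t(Y)-2X_t(Y_-)-2X_t(Y_+),$$

which is $O(I/h)$ by Lemma A.6.

Hence $|\mathcal E(x)|\le C\mathcal L(x)/h$ for every binary $x$, with an absolute constant $C\ge1$. Taking $h$ to be the least power of two that is at least $C/\varepsilon$ completes the proof of Thm. 2. ∎
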